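# Source Recovery at the Static Sampling Rate for Affine Graph Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-bandlimited graph signal evolves by $\mathbf x_{t+1}=A\mathbf x_t+\mathbf w$, and $m$ nodes are read at each of $s$ time steps. When $m\ll k$, recovery of the initial state can be exponentially unstable. We show that this instability does not reach the source. For every symmetric $A$, a total of $ms=O(\nu\delta^{-2}\log k)$ random samples preserves the normalized Fisher information about $\mathbf w$ within a factor $1\pm\delta$. Here $\nu$ is the coherence of the static sampling problem. The bound has the optimal order and allows a single sensor. It needs neither a spectral gap nor a bound on the initial state. A designed schedule attains the lower estimate with $O(k\delta^{-2})$ samples on every graph. Both results extend to normal operators and to contractions. In contrast, for a non-normal operator within $O(1/k)$ of the identity, uniform random sampling can still fail after order $k^2$ samples.

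*Keywords:* bandlimited graph signals; affine dynamical system; source recovery; space-time sampling; sensor scheduling.

## 1. Introduction

Dynamical sampling [2] trades sensors for time: a few readings of each of many successive states replace many readings of one state. Gong and Huang [12] developed a randomized theory for the affine model
$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf w \tag{1.1}$$
on a graph with $n$ nodes. The operator $A$ is known, while the initial state $\mathbf x_0$ and the source $\mathbf w$ are unknown and $k$-bandlimited. They prove a restricted isometry property (RIP) for the pair $(\mathbf x_0,\mathbf w)$.

For the pair, time is a poor substitute for sensors. Rapidly decaying components of $\mathbf x_0$ must be measured at once, so order $k$ sensors may be needed however long the system is observed. The source, on the other hand, keeps acting. This suggests the following question.

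> *If only a few nodes, perhaps one, can be read at each step, how long does it take to recover the source stably, whatever the bandlimited initial state may be?*

The obvious approaches do not answer it. The identity $\mathbf w=\mathbf x_{t+1}-A\mathbf x_t$ requires two complete states. Waiting for equilibrium requires a spectral gap and a bound on $\mathbf x_0$. The difficulty is that a very large transient might imitate a source at all the points that happen to be sampled.

We show that, with high probability, no transient can do so once the total number of samples is of the order needed to recover one *static* bandlimited signal. It does not matter how that total is divided between sensors and time.

### 1.1. Related work

#### 1.1.1. Random sampling of bandlimited graph signals

Puy, Tremblay, Gribonval and Vandergheynst [16] proved that $O(\nu\delta^{-2}\log k)$ random nodes stably determine a static bandlimited signal. Huang, Needell and Tang [13] treated homogeneous dynamics, and Gong and Huang [12] treated (1.1). These two dynamical results control the initial state, and their sample bounds depend on the dynamics. The closest result to ours is [12, Theorem 4], with which we compare in Section 5.1.

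#### 1.1.2. Dynamical sampling with a source term

Recovery of a constant source alone was studied by Aldroubi, Díaz Martín and Medri [3], who give frame conditions on a fixed family of sensors. Oussa [14] also separates recovery of a source profile from recovery of a transient. Those results are deterministic recovery criteria. We are concerned with the sample complexity of a few moving sensors.

#### 1.1.3. Sensor scheduling and matrix concentration

Calle and Bopardikar [9] apply matrix concentration to a Kalman filter with a randomly drawn set of sensors. Siami, Olshevsky and Jadbabaie [18] approximate a full Gramian with a bounded *average* number of actuators per step. Their schedules may use many actuators at some steps. Under a hard limit at each step, there are rank guarantees [6] and approximation guarantees relative to the best constrained schedule [10]; see the survey [7]. We impose the hard limit and compare directly with full observation.

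Our proofs adapt the trace exponential argument of Ahlswede and Winter [1] and the lower barrier of Batson, Spielman and Srivastava [8]. Equal-weight designs for the static problem appear in [4]. Matrix-valued barriers and changing normalizations appear in online row sampling [11]. The additional step here is to run these arguments along a *decreasing* chain of norms supplied by the dynamics.

### 1.2. Summary of contributions

- **An RIP for the source.** It holds at the static sample size, for every number of sensors and every symmetric operator (Theorem 4). The same samples determine the trajectory stably outside two boundary layers.
- **Designed schedules.** After $O(k\delta^{-2})$ steps, one sensor can collect a $(1-\delta)/n$ share of the source information collected by all $n$ sensors. No coherence assumption is needed (Theorem 5).
- **Robust reconstruction.** Least squares recovers the source with an error bound independent of the initial state (Theorem 6).
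- **Sharpness.** The random sample size has the optimal order (Section 5.2). A structural hypothesis on the operator is necessary, even very near the identity (Theorem 7).

The absolute constants are explicit but large, and we have not optimized them. Proofs are in Appendix A.

## 2. Preliminaries, problem setting and notation

### 2.1. Bandlimited graph signals

Let the columns of $U_k\in\mathbb R^{n\times k}$ be orthonormal eigenvectors of the graph Laplacian $L$ for its $k$ smallest eigenvalues. A signal is *$k$-bandlimited* if it lies in $\operatorname{span}(U_k)$. Write $u_\ell^\top$ for the $\ell$th row of $U_k$. Our general results use only the identity $\sum_\ell u_\ell u_\ell^\top=I$.

### 2.2. Problem setting

We assume that $AU_k=U_kB$ for a $k\times k$ matrix $B$. With $\mathbf x_t=U_kx_t$ and $\mathbf w=U_kw$, the model becomes
$$x_{t+1}=Bx_t+w. \tag{2.1}$$
The value of the signal at node $\ell$ is $\langle u_\ell,x_t\rangle$. A solution $x=(x_t)_{t\ge0}$ of (2.1) is a *trajectory with source $w$*. A trajectory with source $0$ is a *transient*, whether or not it decays. Time shifts preserve the source.

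**Definition 1.** The matrix $B$ is *split* if $\mathbb R^k$ is an orthogonal sum of $B$-invariant subspaces $E_-$ and $E_+$ such that $\|Bv\|\le\|v\|$ on $E_-$ and $\|Bv\|\ge\|v\|$ on $E_+$.

Every contraction is split. So is every normal matrix, as one sees from the spectral subspaces of $B^\top B$. In [12] the matrix $B$ is real and diagonal, so every system considered there is covered.

### 2.3. Notation

Throughout, $s\ge2$, $m\ge1$ and $M=ms$. Norms are Euclidean or spectral. Trajectories form a $2k$-dimensional vector space with coordinates $(x_0,w)$. We identify quadratic forms with symmetric matrices and write $\preceq$ for their order.

## 3. Dynamic sampling of $k$-bandlimited sources

### 3.1. Stable embedding of the source

**Definition 2.** The *source information* over $r\ge0$ steps is the quadratic form
$$F_r(w)=\min_{x_0}\sum_{t=0}^{r-1}\|x_t\|^2,$$
where $x$ solves (2.1). For $r=s$, the minimizing trajectory is denoted by $x^*(w)$. It is unique and linear in $w$.

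Suppose all $ns$ node values are observed in white Gaussian noise of variance $\sigma^2$. Then $F_s/\sigma^2$ is the Fisher information about $w$ when $x_0$ is unknown. Thus $F_s$ is the benchmark for any sampling scheme.

**Theorem 1.** *Let $\Sigma_s=(I-B)(I-B)^\top+s^{-2}I$. For every $B$,*
$$F_s\succeq \frac{s}{18}\,\Sigma_s^{-1}.$$
*If $B$ is split, then also $F_s\preceq\frac{4s}{3}\Sigma_s^{-1}$.*

The next lemma says that source information is spread evenly in time.

**Lemma 2.** *Let $B$ be split. Then:*

1. *$\|x_t^*(w)\|^2\le 65F_s(w)/s$ for $0\le t<s$;*
2. *$F_{s-j}\succeq(1-27j/s)F_s$ for $0\le j\le s$.*

### 3.2. Sampling procedure and regimes

For $1\le i\le M$, the $i$th sample is taken at time $t_i=\lfloor(i-1)/m\rfloor$ and at a node $\omega_i$. We call $\Omega=(\omega_i)$ the *schedule*. Repetitions are allowed. Given positive probability vectors $p_0,\dots,p_{s-1}$ on the nodes, put
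$$a_i=\frac{u_{\omega_i}}{\sqrt{p_{t_i}(\omega_i)}},\qquad 
\|x\|_\Omega^2=\frac1m\sum_{i=1}^M\langle a_i,x_{t_i}\rangle^2,\qquad 
F_\Omega(w)=\min_{x_0}\|x\|_\Omega^2 .$$
The seminorm $\|x\|_\Omega$ is the weighted sample norm of [12]. We consider two regimes.

1. **Random schedule.** The nodes $\omega_i\sim p_{t_i}$ are independent. This is regime 2 of [12].
2. **Designed schedule.** The nodes are chosen using $U_k$ and $B$, and all weights are equal: $p_t\equiv1/n$.

Motion of the sensors is essential. Given $m<\operatorname{rank}(I-B)$ fixed sensors, some signal $U_kv$ vanishes at all of them although $(I-B)v\ne0$. The constant trajectory $v$ then has a nonzero, invisible source.

**Definition 3.** The *static coherence* is $\nu=\max_{t,\ell}\|u_\ell\|^2/p_t(\ell)$.

This is the squared coherence of [16], and it does not involve $B$. Always $\nu\ge k$. Equality holds for $p_t(\ell)=\|u_\ell\|^2/k$, after discarding nodes with $u_\ell=0$.

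### 3.3. Restricted isometry property for the source

The usual matrix Chernoff bound measures all summands against one matrix. This is too costly here, because early samples of a transient can be exponentially larger than late ones. We use the following variant, which puts no restriction on the ratio of $H_1$ to $H_N$.

**Lemma 3.** *Let $H_1\succeq\dots\succeq H_N\succ0$ be deterministic $d\times d$ matrices, and let $\mu,R>0$. Let $X_1,\dots,X_N$ be independent, with $0\preceq X_i\preceq RH_i$ and $\mathbb EX_i\succeq\mu H_i$. Then*
$$\mathbb P\Big\{\sum_{i=1}^N X_i\succeq \frac{N\mu}{2}H_N\Big\}\ge1-d\,e^{-N\mu/(8R)} .$$

Our main result is the following.

**Theorem 4.** *Let $B$ be split and let $\delta,\epsilon\in(0,1)$. Suppose that*
$$ms\ge \frac{500N}{\delta},\qquad\text{where}\quad N=\Big\lceil\frac{128\,\nu}{\delta}\log\frac{5k}{\epsilon}\Big\rceil .$$
*Put $b=\lceil N/m\rceil$. With probability at least $1-\epsilon$, the random schedule satisfies*
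$$(1-\delta)F_s\preceq F_\Omega\preceq(1+\delta)F_s \tag{3.1}$$
*and, for every trajectory $x$,*
$$\|x\|_\Omega^2\ge(1-\delta)\sum_{b\le t<s-b}\|x_t\|^2. \tag{3.2}$$

Thus $O(\nu\delta^{-2}\log(5k/\epsilon))$ samples suffice. With the optimal static distribution and fixed $\delta,\epsilon$, one sensor needs $O(k\log k)$ steps. The spectrum may mix decaying, neutral and growing modes.

Designing the schedule removes both the logarithm and the coherence.

**Theorem 5.** *Let $B$ be split and let $\delta\in(0,1)$.*

1. *Put $N=\lceil32k/\delta\rceil$ and $b=\lceil N/m\rceil$. If $ms\ge500N/\delta$, then some designed schedule satisfies (3.2) and*
$$\sum_{i=1}^M\langle u_{\omega_i},x_{t_i}\rangle^2\ge(1-\delta)\frac mn F_s(w) \tag{3.3}$$
*for every trajectory $x$ with source $w$. Inequality (3.3) says that $F_\Omega\succeq(1-\delta)F_s$. For invertible $B$, the schedule is produced by a greedy rule.*
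2. *Conversely, let $\mu_0=\frac nk\max_\ell\|u_\ell\|^2$. For any $M$ space-time points with times in $\{0,\dots,s-1\}$, there is a trajectory with source $w\ne0$ whose squared samples sum to at most $65\mu_0\frac mnF_s(w)$.*

For incoherent bands, the share $m/n$ is therefore optimal up to a constant. This remains true if the samples may be distributed unevenly in time.

## 4. Reconstruction algorithm

Suppose we observe $z_i=\langle u_{\omega_i},x_{t_i}\rangle+\eta_i$, where $\eta_i$ is noise. For $\gamma\ge0$, let $\tilde x$ be any trajectory minimizing
$$\sum_{i=1}^M\frac{(\langle u_{\omega_i},\tilde x_{t_i}\rangle-z_i)^2}{m\,p_{t_i}(\omega_i)}+\gamma\|\tilde x_0\|^2, \tag{4.1}$$
and let $\tilde w$ be its source. For $\gamma=0$, this is the least squares method of [12]. A positive $\gamma$ regularizes the poorly determined variable $\tilde x_0$.

**Theorem 6.** *Suppose the schedule satisfies $F_\Omega\succeq(1-\delta)F_s$ and (3.2).*

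1. *Put $\mathcal E=\sum_i\eta_i^2/(m\,p_{t_i}(\omega_i))+\gamma\|x_0\|^2$. For every trajectory and every noise vector,*
$$\|\tilde w-w\|^2\le\frac{18(\|I-B\|^2+s^{-2})}{(1-\delta)s}\,\mathcal E,\qquad 
\sum_{b\le t<s-b}\|\tilde x_t-x_t\|^2\le\frac{\mathcal E}{1-\delta}.$$
2. *Let $\gamma=0$ and $p_t\equiv1/n$. Given the schedule, suppose the $\eta_i$ are centered and uncorrelated, with variance $\sigma^2$. Then $\tilde w$ is unique and unbiased, and*
$$\operatorname{Cov}(\tilde w)\preceq\frac{n}{(1-\delta)m}\,\sigma^2F_s^{-1}\preceq\frac{18\sigma^2n}{(1-\delta)M}\,\Sigma_s .$$

**Remark 1.** For $\gamma=0$ the bounds do not involve $x_0$, which need not even be identifiable. If $B=\operatorname{diag}(\lambda_j)$, the $j$th Fourier coefficient of the source is estimated with variance
$$O\Big(\frac{\sigma^2n}{M}\big((1-\lambda_j)^2+s^{-2}\big)\Big).$$
The modes with $\lambda_j$ near $1$, which are slowest to reach equilibrium, have the smallest error bounds.

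## 5. Examples and sharpness

### 5.1. Heat diffusion

Let $A=e^{-\alpha L}$, so that $\lambda_1=1$. Suppose $k'\ge1$ of the eigenvalues $\lambda_1,\dots,\lambda_k$ are at most $1/2$.

At time $t$, [12, Theorem 4] requires
$$3\nu^{(2)}(t)\,c_{A,k,s}^{-1}\,\delta^{-2}\log(4k/\epsilon)$$
samples. Here $c_{A,k,s}$ is the least value of $\sum_{t<s}\|x_t\|^2$ subject to $\|x_0\|^2+\|w\|^2=1$. The coherence $\nu^{(2)}(t)$ is at least $\sum_j\big(\lambda_j^{2t}+(\sum_{l<t}\lambda_j^l)^2\big)$. In this example $c_{A,k,s}\le4/3$, $\nu^{(2)}(0)\ge k$ and $\nu^{(2)}(t)\ge t^2$. With $m$ sensors at every step, that theorem therefore needs
$$m\ge2\max\{k,(s-1)^2\}\,\delta^{-2}\log(4k/\epsilon).$$
Our Theorem 4 needs only $m\ge Cs^{-1}\nu\delta^{-2}\log(5k/\epsilon)$, with $C$ absolute.

No sharper RIP for the pair could give this. Fix any schedule and put $r=\lfloor(k'-1)/m\rfloor$. Among transients in the $k'$ fast modes, there is one with $\|x_0\|=1$ that vanishes at the first $mr$ sample points. It satisfies
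$$\|x\|_\Omega^2\le\tfrac43\,\nu\,4^{-r}.$$
This is the observability form of a known obstruction in network control [15].

### 5.2. Optimality of the sample size

Take a graph consisting of $k$ disjoint edges, with $B=\lambda I$ and uniform sampling. Bandlimited signals are constant on each edge, and $\nu=k$. If some edge is never visited, $F_\Omega$ is singular. The coupon collector bound then forces $M\ge(1-o(1))k\log k$, for every $\lambda$.

For $\lambda=0$, property (3.1) says that the numbers of visits to the $k$ edges at times $t\ge1$ all lie within a factor $1\pm\delta$ of their mean. For $M'\ge k\log k$ uniform draws, the largest count exceeds $M'/k$ by order $\sqrt{M'\log k/k}$ with high probability [17]. Hence order $k\delta^{-2}\log k$ samples are necessary.

### 5.3. A non-normal operator

Theorem 4 is not a consequence of counting unknowns, and it fails for general $B$.

**Theorem 7.** *Let $s\ge k\ge4$, $n=k$, $U_k=I$ and $p_t\equiv1/k$, so that $\nu=k$. There are a source $w\ne0$ and a matrix $B$, with spectral radius $1$ and $\|B-I\|\le8k/s$, such that for every $m$ the random schedule satisfies*
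$$\mathbb E\,F_\Omega(w)\le4212\,\frac{ms}{k^2}\,F_s(w).$$

Take $m=1$ and $s=\lfloor ck^2\rfloor$, with $c$ a small constant. Then $\|B-I\|=O(1/k)$. By Markov's inequality, the lower bound in (3.1) with $\delta=1/2$ fails with probability at least $1-8424c$.

## Appendix A. Proofs

We use the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ [5]. We also use two bounds for independent symmetric $d\times d$ matrices $Z_i$. By [19, Theorem 3.6], for $\alpha>0$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge\tau\Big\}\le e^{-\alpha\tau}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\alpha Z_i}\Big). \tag{A.1}$$
By [19, Theorem 1.1], if $0\preceq Z_i\preceq RI$, $\sum_i\mathbb EZ_i=I$ and $0<\delta<1$, then
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge1+\delta\Big\}\le d\,e^{-\delta^2/(3R)}. \tag{A.2}$$

### The proof of Theorem 1

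Put $D=I-B$. The formula for a least-norm solution gives
$$w^\top\Sigma_s^{-1}w=\min\{\|c\|^2+s^2\|v\|^2:\ Dc+v=w\}. \tag{A.3}$$
Let $\phi_t=6(t+1)(s-1-t)/(s^3-s)$ for $-1\le t\le s-1$. Then $\phi_{-1}=\phi_{s-1}=0$, $0\le\phi_t\le2/s$, and
$$\sum_{t=0}^{s-1}\phi_t=1,\qquad\sum_{t=0}^{s-1}(\phi_{t-1}-\phi_t)^2=\frac{12}{s^3-s}\le\frac{16}{s^3}.$$
Average the identity $w=Dx_t+x_{t+1}-x_t$ with the weights $\phi_t$. This gives $w=Dc+v$, where
$$c=\sum_{t=0}^{s-1}\phi_tx_t,\qquad v=\sum_{t=0}^{s-1}(\phi_{t-1}-\phi_t)x_t .$$
By Cauchy–Schwarz, $\|c\|^2+s^2\|v\|^2\le\frac{18}{s}\sum_{t<s}\|x_t\|^2$. The lower bound follows from (A.3).

For the upper bound, both forms are additive over $E_-\oplus E_+$, so we treat the two parts separately. Let $(c,v)$ attain (A.3). For $0\le t<s$, set
$$x_t=c+\sum_{j=0}^{t-1}B^jv\quad\text{on }E_-,\qquad x_t=c-\sum_{j=1}^{s-1-t}B^{-j}v\quad\text{on }E_+.$$
Each sequence solves (2.1). In the first case,
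$$\|x_t\|^2\le(\|c\|+t\|v\|)^2\le(1+t^2/s^2)\,w^\top\Sigma_s^{-1}w.$$
In the second case, the same holds with $s-1-t$ in place of $t$. Summing over $t$ finishes the proof. ∎

### The proof of Lemma 2

Both assertions are additive over $E_-\oplus E_+$. On $E_+$, reversing a finite time window turns trajectories of $(B,w)$ into trajectories of $(B^{-1},-B^{-1}w)$. We may therefore assume $\|B\|\le1$.

For any trajectory, $t\mapsto x_{t+h}-x_t$ is a transient, so its norm does not increase. For $r\ge2$ and $1\le h\le\lfloor r/2\rfloor$, this gives
$$\|x_r\|\le2\|x_{r-h}\|+\|x_{r-2h}\|.$$
Take the $\ell^2$ norm over $h$ and use $\lfloor r/2\rfloor\ge r/3$. We obtain
$$\|x_r\|^2\le\frac{27}{r}\sum_{t<r}\|x_t\|^2\qquad(r\ge2). \tag{A.4}$$

(1) Let $x=x^*(w)$ and $F=F_s(w)$. For $s/2<t<s$, (A.4) gives $\|x_t\|^2\le54F/s$.

The shifted trajectory $(x_{t+1})$ has the same source, so minimality implies $\|x_0\|\le\|x_s\|$. Hence $\|x_0\|^2\le27F/s$ by (A.4).

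Now put $r=\lceil s/2\rceil$ and $\bar x_t=\frac1r\sum_{j<r}x_{t+j}$. For $t\le s/2$ we have $\|\bar x_t\|^2\le2F/s$. Since $x-\bar x$ is a transient, for these $t$,
$$\|x_t\|\le\|\bar x_t\|+\|x_0-\bar x_0\|\le(2\sqrt2+\sqrt{27})\sqrt{F/s}\le\sqrt{65F/s}.$$

(2) Apply (A.4) to the minimizer for $F_r(w)$. For $r\ge2$, this gives
$$F_{r+1}\preceq(1+27/r)F_r\preceq(1+1/r)^{27}F_r.$$
If $s-j\ge2$, iteration yields $F_{s-j}\succeq(1-j/s)^{27}F_s\succeq(1-27j/s)F_s$. Otherwise $j\ge s/2$, and the assertion is trivial. ∎

### The proof of Lemma 3

For $J\succeq0$ and $H\succ0$, let $\sigma_1(J,H)\le\dots\le\sigma_d(J,H)$ be the eigenvalues of $H^{-1/2}JH^{-1/2}$. They are the min-max values of the nonnegative quotient $v^\top Jv/v^\top Hv$. Therefore
$$0\prec H'\preceq H\quad\Longrightarrow\quad\sigma_j(J,H')\ge\sigma_j(J,H)\ \text{ for all }j. \tag{A.5}$$

Put $\Phi(J,H)=\sum_je^{-\sigma_j(J,H)/R}$, $J_i=X_1+\dots+X_i$ and $H_0=H_1$. The matrix $Y=R^{-1}H_i^{-1/2}X_iH_i^{-1/2}$ lies between $0$ and $I$. With $c=1-e^{-1}$, convexity gives
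$$\mathbb Ee^{-Y}\preceq I-c\,\mathbb EY\preceq e^{-c\mu/R}I.$$
By Golden–Thompson, and then by (A.5),
$$\mathbb E\big[\Phi(J_i,H_i)\mid J_{i-1}\big]\le e^{-c\mu/R}\,\Phi(J_{i-1},H_i)\le e^{-c\mu/R}\,\Phi(J_{i-1},H_{i-1}).$$
Thus $\mathbb E\Phi(J_N,H_N)\le de^{-cN\mu/R}$. If $J_N\not\succeq\frac{N\mu}2H_N$, then $\Phi(J_N,H_N)>e^{-N\mu/(2R)}$. Markov's inequality finishes the proof, since $c-\frac12>\frac18$. ∎

### A common reduction for Theorems 4 and 5

In both theorems, $\rho:=N/M\le\delta/500$. Call $i$ a *middle index* if $N<i\le M-N$. On trajectories, define the quadratic forms
$$q(x)=\frac{65}{s}F_s(w),\qquad Y_i(x)=\langle a_i,x_{t_i}\rangle^2,\qquad\Gamma_i(x)=\|x_{t_i}\|^2,\qquad G=\sum_{i\text{ middle}}\Gamma_i .$$
The goal in each regime is to prove
$$\sum_{i=1}^MY_i+3Nq\succeq(1-\delta/2)\,G. \tag{A.6}$$

**Step 1: (A.6) implies the lower bounds.** Each residue class of indices modulo $m$ contains one index for each time. Its middle indices correspond to an interval of $s-j$ times, for some $0\le j\le s$. These numbers $j$ sum to $2N$ over the $m$ classes. By shift invariance, such a class contributes at least $F_{s-j}(w)$ to $G(x)$. Lemma 2(2) now gives
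$$G(x)\ge m(1-54\rho)F_s(w).$$
Also $3Nq(x)=195\,m\rho F_s(w)$. So (A.6) implies
$$\|x\|_\Omega^2\ge(1-\delta/2-249\rho)F_s(w)\ge(1-\delta)F_s(w).$$
This says that $F_\Omega\succeq(1-\delta)F_s$. Moreover,
$$3Nq\preceq\frac{195\rho}{1-54\rho}\,G\preceq\frac\delta2\,G,$$
so (A.6) also gives $m\|x\|_\Omega^2\ge(1-\delta)G(x)$. Every index with $b\le t_i<s-b$ is a middle index, and (3.2) follows.

**Step 2: a decreasing chain of norms.** Write $x=x^*(w)+y$, where $y$ is a transient, and decompose $y=y^-+y^+$ along $E_-\oplus E_+$. These pieces depend linearly on $x$. The norm $\|y_t^-\|$ is nonincreasing in $t$, and $\|y_t^+\|$ is nondecreasing.

For $1\le i\le N$, let $i'=M+1-i$ and define
$$H_i(x)=2\|y^-_{t_i}\|^2+2\|y^+_{t_{i'}}\|^2+2q(x).$$
Then $H_1\succeq\dots\succeq H_N$. Lemma 2(1) says that $\|x^*_t(w)\|^2\le q(x)$ for $t<s$. Hence
$$\tfrac12\|y_t\|^2-q(x)\le\|x_t\|^2\le2\|y_t\|^2+2q(x).$$
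It follows that
$$\Gamma_j\preceq H_i\quad(i\le j\le i'),\qquad\qquad\Gamma_i+\Gamma_{i'}+3q\succeq\tfrac14H_i. \tag{A.7}$$
We set $X_i=Y_i+Y_{i'}+3q$ for $1\le i\le N$.

**Step 3: we may assume $H_N\succ0$.** For invertible $B$ this is automatic, because $F_s\succ0$ by Theorem 1. Otherwise, replace $q$ by $q+\kappa I$ with $\kappa>0$ in Step 2 and in (A.6). The relations (A.7) still hold. The set of schedules satisfying the modified (A.6) decreases as $\kappa\downarrow0$. There are finitely many schedules, so this set stabilizes. Any lower bound on its probability, and its nonemptiness, therefore pass to $\kappa=0$.

### The proof of Theorem 4

Since $\mathbb Ea_ia_i^\top=I$ and $\|a_i\|^2\le\nu$, we have $\mathbb EY_i=\Gamma_i$ and $0\preceq Y_i\preceq\nu\Gamma_i$.

*The outer samples.* The forms $X_1,\dots,X_N$ are independent. By (A.7) and $q\preceq H_i/2$,
$$\mathbb EX_i\succeq\tfrac14H_i,\qquad0\preceq X_i\preceq(2\nu+\tfrac32)H_i\preceq4\nu H_i.$$
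Lemma 3 gives
$$\sum_{i=1}^NX_i\succeq\frac N8H_N, \tag{A.8}$$
except with probability $2ke^{-N/(128\nu)}\le2\epsilon/5$.

*The middle samples.* Choose coordinates in which $\nu H_N=I$. By (A.7), $0\preceq Y_i\preceq I$ for every middle index. Therefore
$$\log\mathbb Ee^{-\delta Y_i}\preceq\mathbb Ee^{-\delta Y_i}-I\preceq-(1-e^{-\delta})\Gamma_i\preceq-\delta(1-\delta/2)\Gamma_i .$$
Apply (A.1), with $\alpha=\delta$ and $\tau=N/(8\nu)$, to the middle matrices $-Y_i$ and the deterministic matrix $(1-\delta/2)G$. The matrix inside the trace exponential is negative semidefinite. Hence
$$\sum_{i\text{ middle}}Y_i\succeq(1-\delta/2)G-\frac N8H_N, \tag{A.9}$$
except with probability $2ke^{-\delta N/(8\nu)}\le2\epsilon/5$. Adding (A.8) and (A.9) gives (A.6).

*The upper bound.* By definition,
$$F_\Omega(w)\le\sum_{i=1}^M\frac1m\langle a_i,x^*_{t_i}(w)\rangle^2.$$
The summands are independent forms on $\mathbb R^k$, and their expectations sum to $F_s$. By Lemma 2(1), each is at most $(65\nu/M)F_s$. Apply (A.2) in coordinates where $F_s=I$. It gives $F_\Omega\preceq(1+\delta)F_s$, except with probability $ke^{-\delta^2M/(195\nu)}\le\epsilon/5$.

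The three failure probabilities sum to at most $\epsilon$. ∎

### The proof of Theorem 5

(1) Put $\theta=\delta/2$. For $H\succ0$, call $Z$ *good for $H$* if $Z\succ0$ and $\operatorname{tr}(HZ^{-1})\le\theta$. Increasing $Z$ preserves this property. We need the following form of the lower barrier step of [8].

**Claim.** *Let $Z$ be good for $H$. Let $v$ be a finitely supported random vector with $\Gamma:=\mathbb Evv^\top\preceq H$. Then $Z-(1-\theta)\Gamma+vv^\top$ is good for $H$ for some value of $v$.*

Indeed, $\Gamma\preceq H\preceq\theta Z$. Thus $W=Z-(1-\theta)\Gamma$ satisfies $W\succeq(1-\theta)Z\succ0$ and $\operatorname{tr}(\Gamma W^{-1})\le\theta/(1-\theta)$. Put $\beta=\operatorname{tr}(\Gamma W^{-1}HW^{-1})$. Convexity of $W\mapsto\operatorname{tr}(HW^{-1})$ gives
$$\operatorname{tr}(HW^{-1})\le\operatorname{tr}(HZ^{-1})+(1-\theta)\beta .$$
By the Sherman–Morrison formula, adding $vv^\top$ to $W$ lowers this trace by
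$$\frac{v^\top W^{-1}HW^{-1}v}{1+v^\top W^{-1}v}. \tag{A.10}$$
The numerator has mean $\beta$, and the denominator has mean at most $1/(1-\theta)$. So (A.10) is at least $(1-\theta)\beta$ for some $v$. This proves the claim.

For a uniformly distributed node, $Y_i$ has rank at most one and mean $\Gamma_i$. Whenever $\Gamma_i\preceq H$, the claim lets us choose $\omega_i$ so that adding $Y_i-(1-\theta)\Gamma_i$ preserves goodness. The greedy rule takes the node maximizing (A.10).

Choose the outer nodes first, in the order $1,1',2,2',\dots$. Put
$$H_0=H_1,\qquad J_i=X_1+\dots+X_i,\qquad\tau_i=\frac i8-\frac{2k}\theta.$$
We show by induction that $Z_i=J_i-\tau_iH_i$ can be kept good for $H_i$. This is clear for $i=0$.

Goodness of $J-\tau H$ for $H$ means that all $\sigma_j(J,H)$ exceed $\tau$ and that $\sum_j(\sigma_j(J,H)-\tau)^{-1}\le\theta$. Since $J_{i-1}\succeq0$, the induction hypothesis and (A.5) show that $J_{i-1}-\tau_{i-1}H_i$ is good for $H_i$. By (A.7), we may apply the claim twice. We obtain nodes $\omega_i,\omega_{i'}$ for which
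$$Z'=J_{i-1}-\tau_{i-1}H_i+Y_i+Y_{i'}-(1-\theta)(\Gamma_i+\Gamma_{i'})$$
is good for $H_i$. By (A.7) and $\theta\le1/2$,
$$Z_i-Z'=3q+(1-\theta)(\Gamma_i+\Gamma_{i'})-\tfrac18H_i\succeq0 .$$
This completes the induction.

Starting from $Z_N$, now apply the claim with $H=H_N$ to each middle index in turn. The result is
$$J_N-\tau_NH_N+\sum_{i\text{ middle}}Y_i-(1-\theta)G\succ0 .$$
Since $N\ge32k/\delta$, we have $\tau_N\ge0$. Thus (A.6) holds.

(2) For a space-time point $(\ell,t)$, the form $w\mapsto\langle u_\ell,x_t^*(w)\rangle^2$ has rank at most one. By Lemma 2(1), it is at most $\frac{65\mu_0k}{ns}F_s$. In coordinates where $F_s=I$, a sum of $M$ such forms therefore has trace at most $65\mu_0km/n$. Its least eigenvalue is at most $65\mu_0m/n$. Take a corresponding eigenvector $w$ and the trajectory $x^*(w)$. ∎

### The proof of Theorem 6

(1) Let $T$ map a trajectory to its weighted samples, followed by $\sqrt\gamma$ times its initial state. Then (4.1) equals $\|T(\tilde x-x)-\zeta\|^2$ for a vector $\zeta$ with $\|\zeta\|^2=\mathcal E$. At a minimizer, $T(\tilde x-x)$ is an orthogonal projection of $\zeta$. Hence
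$$(1-\delta)F_s(\tilde w-w)\le\|\tilde x-x\|_\Omega^2\le\mathcal E.$$
Theorem 1 and (3.2) give the two estimates.

(2) Write the data as $z=D_0x_0+D_1w+\eta$. Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $D_0$. Minimizing over $x_0$ shows that $D_1^\top PD_1=\frac mnF_\Omega\succ0$, and that
$$\tilde w=w+(D_1^\top PD_1)^{-1}D_1^\top P\eta .$$
Thus $\tilde w$ is unique and unbiased, with covariance $\frac nm\sigma^2F_\Omega^{-1}$. The hypothesis and Theorem 1 finish the proof. ∎

### The proof of Theorem 7

We build transients that produce a short pulse at one node at any prescribed time. Such pulses can cancel the effect of the source whenever that node is sampled.

*The operator.* Put $h=\lfloor k/4\rfloor\ge k/7$, $r=k-2h\ge2h$ and $\alpha=2\pi h/s\le\pi/2$. Let $\mathcal F$ be the real span of the functions $\cos(2\pi jt/s)$ and $\sin(2\pi jt/s)$ on $\mathbb Z$, for $1\le j\le h$. Give it the norm $\|f\|^2=\frac1s\sum_{t=0}^{s-1}f(t)^2$. Then $\dim\mathcal F=2h$ and $f(t)^2\le2h\|f\|^2$.

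The shift $Sf(t)=f(t+1)$ is orthogonal on $\mathcal F$, and $\|S-I\|\le\alpha$. Hence
$$Q=\frac{S-(1-\alpha)I}{4\alpha}\qquad\text{satisfies}\qquad\|Q\|\le\tfrac12.$$
Identify $\mathbb R^k$ with $\mathbb R^r\oplus\mathcal F$ through an orthonormal basis of $\mathcal F$. For a vector $(g_0,\dots,g_{r-1};f)$, put $g_r=(Q^rf)(0)$ and define
$$B(g;f)=\Big(\big((1-\alpha)g_j+4\alpha g_{j+1}\big)_{0\le j<r};\ Sf\Big).$$
Since $|g_r|\le\sqrt{2h}\,2^{-r}\|f\|\le\|f\|$, the map $(g;f)\mapsto(g_1,\dots,g_r;0)$ is a contraction. Thus $\|B-I\|\le5\alpha\le8k/s$. The eigenvalues of $B$ are $1-\alpha$ and those of $S$, so its spectral radius is $1$.

Let $\chi$ be the unit vector of the coordinate $g_0$, and put $w=\alpha\chi$. The constant sequence $\chi$ is a trajectory with source $w$. By Theorem 1 and $\alpha\ge1/s$,
$$F_s(w)\ge\frac{s}{18}\cdot\frac{\alpha^2}{25\alpha^2+s^{-2}}\ge\frac{s}{468}. \tag{A.11}$$

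*The pulse.* Let $K(t)=\frac1h\sum_{j=1}^h\cos(2\pi jt/s)$. Then $K(0)=1$ and $\|K\|^2=1/(2h)$. Define
$$V_t=\Big(\big((Q^jK)(t)\big)_{0\le j<r};\ S^tK\Big),\qquad t\in\mathbb Z .$$
The definition of $Q$ gives $V_{t+1}=BV_t$. The sequence $V$ is $s$-periodic, and
$$\langle\chi,V_0\rangle=1,\qquad\|V_0\|^2\le\frac43+\frac1{2h}\le2,\qquad\sum_{t=0}^{s-1}V_t=0,\qquad\sum_{t=0}^{s-1}\|V_t\|^2\le\frac{7s}{6h}.$$

*The cancellation.* Let $\xi_i=1$ if $\omega_i$ is the coordinate $g_0$, and $\xi_i=0$ otherwise. The sequence
$$x_t=\chi-\sum_{j=1}^M\xi_jV_{t-t_j}$$
is a trajectory with source $w$. At the $i$th sample point, the term $j=i$ cancels the contribution of $\chi$. Thus
$$x_{t_i}(\omega_i)=-R_i(\omega_i),\qquad\text{where }R_i=\sum_{j\ne i}\xi_jV_{t_i-t_j}.$$
The vector $R_i$ is independent of $\omega_i$ and has mean $-V_0/k$. Since the $\xi_j$ are independent, each with variance at most $1/k$,
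$$\mathbb E\|R_i\|^2\le\frac2{k^2}+\frac mk\cdot\frac{7s}{6h}\le\frac{9M}{k^2}.$$
Consequently,
$$\mathbb EF_\Omega(w)\le\mathbb E\|x\|_\Omega^2=\frac1m\sum_{i=1}^M\mathbb E\|R_i\|^2\le\frac{9sM}{k^2}.$$
Together with (A.11), this proves the theorem. ∎
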